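# A Note on Realizability of Value Functions of Regular Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the local optimal value functions of parametric mathematical programs with complementarity constraints (MPCCs) that have $C^\infty$ data and are regular, in the sense that the linear independence and strong second order conditions hold. The value functions of the $2^c$ nonlinear programming (NLP) branches are known to share their value and gradient at the reference parameter. We show that no further relation holds in general: any $2^c$ regular NLP value functions with this property occur together. For smooth functions of $n$ parameters, the number of variables this requires is of order $n2^{c/2}$ in the worst case.

Up to a smooth term, every regular MPCC value function is the squared distance from a smoothly moving point to a complementarity cone in a fixed Euclidean norm. The analogue for NLPs and convex polyhedral cones is false. The second order directional derivatives that occur are the finite minima of $C^1$ piecewise quadratic forms. They exhaust the semiconcave piecewise quadratic forms if and only if $n\le 3$.

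## 1 Introduction

This note asks which functions can be the optimal value function of a well behaved parametric mathematical program with complementarity constraints (MPCC),

$$\begin{array}{ll} \underset{z}{\text{Minimize}} & f(z,p) \\ \text{subject to} & g(z,p) \leq 0, \quad h(z,p) = 0 \\ & G(z,p) \geq 0, \quad H(z,p) \geq 0, \quad G(z,p)^T H(z,p) = 0. \end{array} \qquad (P(p))$$

The parameter $p$ varies near $0\in\mathbb R^n$, $n\ge1$. All data are smooth, by which we always mean $C^\infty$.

Near a feasible point $\bar z$ of $(P(0))$, the problem splits into $2^c$ nonlinear programs (NLPs), called branches, where $c$ counts the indices with $G_i(\bar z,0)=H_i(\bar z,0)=0$; see [14, 17]. Hu and Ralph [10] studied the local optimal value function $\mathbb W=\min_J W_J$ through the value functions $W_J$ of these branches. They assume that $\bar z$ is B-stationary and satisfies MPCC-LICQ and MPCC-SSOSC, in which case we call the problem *regular*. They prove that

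$$W_J(0)\ \text{ and }\ \nabla W_J(0)\ \text{ do not depend on } J, \tag{1}$$

while their formula for the second order directional derivative of $\mathbb W$ is a minimum over the branches. Generalized gradients and directional derivatives of MPCC value functions are also studied in [7, 13], and solution maps in [15, 17]. All these results give properties that value functions or solutions must have. To our knowledge the converse question has not been considered.

One might expect more relations than (1). The branches share an objective function and a Lagrangian, and neighboring branches differ in only one complementary pair. We show in Section 2 that (1) is nevertheless the only relation that holds for all regular MPCCs. Any $2^c$ value functions of regular NLPs that satisfy (1) are the branch value functions of a single regular MPCC. The construction uses many ordinary inequality constraints, and this cannot be avoided. For smooth prescribed functions, $8n2^{c/2}$ variables always suffice, and $n(2^{c/2}-1)$ are needed in general.

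Section 3 describes $\mathbb W$ itself. Let $\mathcal C_m=\{(x,y)\in\mathbb R^m_+\times\mathbb R^m_+ : x^Ty=0\}$. The local value functions of regular MPCCs are exactly the functions

$$\mathbb W(p)=\psi(p)+\min_{z\in\mathcal C_m}\,(z-a(p))^TQ\,(z-a(p)), \tag{2}$$

where $m$ is arbitrary, $\psi$ and $a$ are smooth, $a(0)=0$, and $Q$ is a constant positive definite matrix. This is an identity near $0$, with no remainder. Moreover $Q$ can be taken arbitrarily close to the identity matrix, though not in general equal to it. With $m=1$ and $Q=I$, the minimization in (2) is the elementary example of Scheel and Scholtes [17] that appears as [10, Example 13]. Weakly coupled copies of that example therefore produce every regular value function.

In Section 4 we deduce that the second order directional derivatives are precisely the finite minima of $C^1$ piecewise quadratic forms. Each is a semiconcave piecewise quadratic form. The converse holds for at most three parameters and fails for four or more.

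Bolte, Lê, Pauwels and Vaiter [3] prove the realization theorems closest in spirit to ours. They show, for instance, that every semialgebraic function is the value function of a polynomial bilevel program. Prescribed solution maps are realized by parametric convex programs in [1, 8]. Those results do not ask for linear independence and strong second order conditions. Here these conditions are imposed at a point where all the branches meet.

Günzel [6] shows that convex quadratic programs are universal for the generic local structure of stationary point sets of parametric NLPs, up to stratified isomorphism. Formula (2) reproduces the value function exactly and with a constant Hessian, and for this complementarity is essential. Example 10 gives a regular NLP whose value function has the form (2), but has no such form with a convex polyhedral cone in place of $\mathcal C_m$.

## 2 Independence of the branch value functions

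We write $|\cdot|$ for the Euclidean norm, $v_+$ for the componentwise positive part, and $\mathbf 1$ for a vector of ones. For an index set $S$, $\mathbb R^S$ is the corresponding coordinate subspace and $\mathbb R^S_+$ is its nonnegative part. Identities between functions of $p$ are understood to hold near $0$.

Let $\bar z$ be feasible for $(P(0))$. An index $i$ is *biactive* if $G_i(\bar z,0)=H_i(\bar z,0)=0$, and we number the biactive indices $1,\dots,c$. For $J\subset\{1,\dots,c\}$, branch $J$ is the NLP obtained by replacing the complementarity constraints with

$$G_i=0\le H_i\ \text{ if } i\in J \text{ or } H_i(\bar z,0)>0,\qquad G_i\ge 0=H_i\ \text{ for all other } i.$$

**Definition 1** *A parametric NLP is regular at $\bar z$ if the following hold for $p=0$: $\bar z$ is a KKT point; the active constraint gradients are linearly independent; and the Hessian of the Lagrangian is positive definite on the subspace orthogonal to the gradients of the equations and of the inequalities with positive multipliers. The MPCC $(P(p))$ is regular at $\bar z$ if all its branches are.*

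This is the hypothesis of [10, Theorem 6]. A regular NLP is the special case without complementarity constraints.

By standard theory [11, 12, 16], each branch of a regular MPCC has a unique solution in a small neighborhood of $\bar z$. This solution and its multiplier vector are Lipschitz in $p$, and its objective value $W_J(p)$ is $C^1$. The local optimal value function of $(P(p))$ is $\mathbb W=\min_JW_J$.

At $p=0$ all branches have the same multiplier vector [10]. We call a constraint *weakly active* if its multiplier is zero and it is either an active $g_i$, or a $G_i$ or $H_i$ with $i$ biactive. The next result is a routine reduction, proved in the Appendix. Its second order formula is classical [19].

**Proposition 2** *Let $(P(p))$ be regular with $s$ weakly active constraints. There are sets $S_J\subset\{1,\dots,s\}$ and a smooth function $F$ near the origin of $\mathbb R^s\times\mathbb R^n$ such that $\nabla_uF(0,0)=0$, the matrix $\nabla^2_{uu}F(0,0)$ is positive definite on each $\mathbb R^{S_J}$, and*

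$$W_J(p)=\min\{F(u,p): u\in\mathbb R_+^{S_J},\ u\text{ near }0\}.$$

*For an NLP, the only set $S_J$ is $\{1,\dots,s\}$. Moreover $W_J(p)=F(0,0)+\nabla_pF(0,0)^Tp+\omega_J(p)+O(|p|^3)$, where*

$$\omega_J(d)=\min\{\tfrac12(u,d)^T\nabla^2F(0,0)\,(u,d): u\in\mathbb R_+^{S_J}\}. \tag{3}$$

The programs we construct are all of a special type. Call an MPCC *simple* if it has the form

$$\text{Minimize } f(z,p)\quad\text{subject to}\quad z=(x,y,u)\in\mathcal C_c\times\mathbb R^k_+,$$

with $\nabla_zf(0,0)=0$ and $\nabla^2_{zz}f(0,0)$ positive definite. A simple MPCC is regular at $\bar z=0$. On its branch $J$ we have $x_i=0$ for $i\in J$ and $y_i=0$ for $i\notin J$.

**Lemma 3** *Let $\varphi_1,\dots,\varphi_N$ be smooth functions with the same value and gradient at $0$. Then*

$$\varphi_j(p)=\ell(p)+p^TR_j(p)\,p=\psi(p)+|b_j(p)|^2,$$

*where $\ell$ is affine, $\psi$ is smooth, the $R_j$ are smooth symmetric matrix functions, and the $b_j$ are smooth with $b_j(0)=0$.*

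**Proof** The first form is Taylor's formula with integral remainder. For the second, take $\rho$ so large that every $R_j(0)+\rho I$ is positive definite, and put $\psi=\ell-\rho|p|^2$ and $b_j=(R_j+\rho I)^{1/2}p$. ■

Our main tool is a term that pushes every complementary pair away from its corner at no cost. Given constants $\delta,M>0$ and additional variables $\alpha,\beta\in\mathbb R^n_+$, put $\tau=\delta\,\mathbf 1^T(\alpha+\beta)$ and

$$E=|\alpha-\beta-Mp|^2+2\alpha^T\beta+\sum_{i=1}^c\big((x_i+y_i-\tau)^2-2x_iy_i\big).$$

This is a quadratic form in $(\alpha,\beta,x,y,p)$, and the following properties are immediate.

- (E1) Its Hessian in $(\alpha,\beta,x,y)$ does not depend on $M$ and tends to $2I$ as $\delta\to0$.
- (E2) $E\ge0$ whenever $\alpha,\beta\ge0$ and $(x,y)\in\mathcal C_c$.
- (E3) On each branch, $E$ vanishes at the point with $\alpha=Mp_+$, $\beta=M(-p)_+$ and $x_i+y_i=\tau$ for all $i$. At that point $\tau\ge\delta M|p|$.

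We call the point in (E3) the *rest point* of the branch. Its nonzero coordinates will play the role of the large constant in a big-$M$ formulation, although they tend to zero with $p$.

**Theorem 4** *Let $c\ge1$, and let a function $w_J$ be given near $0\in\mathbb R^n$ for each $J\subset\{1,\dots,c\}$. The following are equivalent:*

1) *there is a regular MPCC with $c$ biactive indices such that $W_J=w_J$ for every $J$;*

2) *each $w_J$ is the value function of a regular NLP, and all the $w_J$ have the same value and gradient at $0$.*

*The MPCC in 1) can be chosen to be simple.*

**Proof** That 1) implies 2) is shown in the proof of [10, Theorem 6], and also follows from Proposition 2. Assume 2).

First, we normalize the given programs. We claim that there is a smooth $\psi$ with the following property. For each $K\subset\{1,\dots,c\}$ there are a smooth function $F_K$, with $\nabla^2_{uu}F_K(0,0)$ positive definite, and a smooth map $\zeta_K$ with $\zeta_K(0)=0$, such that near the origin

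$$F_K\ge0,\qquad F_K(\zeta_K(p),p)=0,\qquad \min_{u\ge0}F_K(u,p)=w_K(p)-\psi(p). \tag{4}$$

By Proposition 2, $w_K(p)=\min_{v\ge0}\hat F_K(v,p)$ locally, where $\hat F_K(\cdot,0)$ has zero gradient and positive definite Hessian at $0$. The unconstrained local minimizer $v_K(p)$ of $\hat F_K(\cdot,p)$ is smooth. So is its value $\varphi_K(p)$, which has the same value and gradient at $0$ as $w_K$. Write $\varphi_K=\psi+|b_K|^2$ by Lemma 3, and for $u=(v,v',v'')$ put

$$F_K(u,p)=\hat F_K(v,p)-\varphi_K(p)+|v'-b_K(p)|^2+|v''+b_K(p)|^2.$$

The last two terms have minimum $|b_K(p)|^2$ over $v',v''\ge0$. Hence (4) holds with $\zeta_K=(v_K,b_K,-b_K)$.

Second, we combine the programs. Let $\sigma_K=\sum_{i\in K}x_i+\sum_{i\notin K}y_i$, and consider

$$\begin{array}{ll}\text{Minimize} & \psi(p)+E+\sum_K F_K(u_K-\delta\sigma_K\mathbf 1,\,p)\\ \text{subject to} & (x,y)\in\mathcal C_c,\quad \alpha,\beta\ge0,\quad u_K\ge0\ \text{ for all }K.\end{array} \tag{5}$$

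For $p=0$ the gradient of the objective vanishes at the origin. Its Hessian there does not depend on $M$, and tends to a positive definite block diagonal matrix as $\delta\to0$. Fix $\delta$ so small that (5) is simple. Then fix $M$ so large that $|\zeta_K(p)|\le\delta^2M|p|$ for all $K$ and all $p$ near $0$.

Finally, consider branch $J$, on which $\sigma_J$ vanishes identically. By (E2) and (4), at points of this branch near the origin the objective is at least $\psi(p)+F_J(u_J,p)\ge w_J(p)$. At the rest point, $\sigma_K\ge\tau$ for every $K\ne J$, so

$$u_K:=\zeta_K(p)+\delta\sigma_K\mathbf 1\ \ge\ 0.$$

With these choices $E$ and all the terms with $K\neq J$ vanish. Let $u_J$ attain the minimum in (4). The resulting feasible point tends to $0$ with $p$ and has value $w_J(p)$. Thus $W_J=w_J$. ■

**Remark 5** For $p\ne0$ each branch solution of (5) has $x_i+y_i>0$ for all $i$, so it lies on only one branch. The MPCC therefore has $2^c$ distinct local minimizers, with the prescribed values $w_J(p)$, which merge into one regular solution at $p=0$.

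Program (5) has a separate block of variables for each branch. When the prescribed functions are smooth, about the square root of that number of blocks is enough, and this order is optimal.

**Theorem 6** *Let $c\ge1$.*

1) *Any $2^c$ smooth functions $w_J$ with the same value and gradient at $0\in\mathbb R^n$ are the branch value functions of a simple MPCC with $c$ complementary pairs and at most $8n2^{c/2}$ variables.*

2) *For almost every family $(q_J)$ of quadratic forms on $\mathbb R^n$, a regular MPCC with $c$ biactive indices and $\omega_J=q_J$ for all $J$ has at least $n(2^{c/2}-1)$ weakly active constraints, and hence at least that many variables.*

**Proof** 1) Split $\{1,\dots,c\}$ into sets $I_1,I_2$ of sizes $\lceil c/2\rceil$ and $\lfloor c/2\rfloor$. A *gate* is a pair $\gamma=(k,K)$ with $k\in\{1,2\}$ and $K\subset I_k$. For such a gate let

$$\sigma_\gamma=\sum_{i\in K}x_i+\sum_{i\in I_k\setminus K}y_i.$$

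We say that branch $J$ opens the two gates $\gamma_k(J)=(k,J\cap I_k)$ and leaves the others closed. For an open gate, $\sigma_\gamma$ vanishes on the branch. For a closed gate, $\sigma_\gamma\ge\tau$ at the rest point.

Give each gate variables $r_\gamma,v_\gamma\in\mathbb R^n$, subject to $r_\gamma\pm v_\gamma\ge0$. Write $w_J=\ell+p^TR_J(p)p$ as in Lemma 3. For a large constant $L$, put

$$B_J(p)=\big(I-R_J(p)/(2L^2)\big)^{-1}-I,$$

and take the objective

$$\begin{aligned} f={}&\ell(p)+2L^2|p|^2+E+2n\delta^2\tau^2+2\sum_J v_{\gamma_1(J)}^TB_J(p)\,v_{\gamma_2(J)}\\ &+\sum_\gamma\Big(|r_\gamma|^2-2\delta(\tau-2\sigma_\gamma)\mathbf 1^Tr_\gamma+|v_\gamma|^2-2Lp^Tv_\gamma\Big).\end{aligned}$$

This is quadratic in the variables. Its Hessian tends to $2I$ as $\delta\to0$ and $L\to\infty$, uniformly for $p$ near $0$ and independently of $M$. Fix $\delta$ and $L$ so that the Hessian is positive definite and $\|B_J(p)\|\le\frac12$ for all $J$. Then set $M=2L/\delta^2$, so that $\delta\tau\ge2L|p|$ at every rest point. With $r_\gamma\pm v_\gamma$ as coordinates the MPCC is simple, and its number of variables is

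$$2n+2c+2n\big(2^{\lceil c/2\rceil}+2^{\lfloor c/2\rfloor}\big)\le 8n2^{c/2}.$$

On branch $J$, consider the point $z^*$ that consists of the rest point together with

$$r_\gamma=\delta\tau\mathbf 1,\quad v_\gamma=v:=L(I+B_J)^{-1}p\quad\text{for open }\gamma,\qquad r_\gamma=v_\gamma=0\quad\text{for closed }\gamma.$$

It is feasible because $|v|\le2L|p|\le\delta\tau$, and it minimizes $E$ on the branch. By convexity it solves the branch if $f-E$ has no feasible descent direction at $z^*$. We check this for each group of variables.

- For an open gate, the partial gradients with respect to $r_\gamma$ and $v_\gamma$ are $2r_\gamma-2\delta\tau\mathbf 1$ and $2(I+B_J)v-2Lp$. Both vanish.
- With the gate variables held fixed, $f-E$ depends on $(\alpha,\beta,x,y)$ within the branch only through $2n\delta^2\tau^2-2\delta\tau\mathbf 1^T(r_{\gamma_1(J)}+r_{\gamma_2(J)})$. The derivative of this expression in $\tau$ vanishes at $z^*$.
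- For a closed gate, each component of the partial gradient in $r_\gamma$ is at least $2\delta\tau$. The partial gradient in $v_\gamma$ is $2B_Kv-2Lp$ for some $K$, and has norm at most $4L|p|\le2\delta\tau$. The derivative is therefore nonnegative in every direction $(r',v')$ with $r'\pm v'\ge0$.

So $z^*$ is optimal, and it tends to $0$ with $p$. The terms in $\tau$ cancel at $z^*$, which leaves

$$W_J(p)=\ell(p)+2L^2|p|^2-2Lp^Tv=\ell(p)+2L^2p^T\big(I-(I+B_J)^{-1}\big)p=w_J(p).$$

2) Let $e_1,\dots,e_n$ be the unit vectors. Evaluation at the points $e_i+e_j$, $i\le j$, identifies the families $(q_J)$ with a Euclidean space of dimension $2^cn(n+1)/2$.

Fix $s$ and the sets $S_J$. By (3), the numbers $\omega_J(e_i+e_j)$ are semialgebraic functions of the symmetric matrix $\nabla^2F(0,0)$, which has $(s+n)(s+n+1)/2$ independent entries. If $s<n(2^{c/2}-1)$, then

$$(s+n)(s+n+1)<2^cn(n+1).$$

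A semialgebraic map does not increase dimension [2, Theorem 2.8.8], so the families obtained in this way form a null set. There are only finitely many choices of such $s$ and of the sets $S_J$. The bound on the number of variables follows from linear independence of the active gradients. ■

**Remark 7** Splitting the index set into two halves is borrowed from circuit complexity, where it gives threshold circuits of size $O(2^{c/2})$ for arbitrary Boolean functions of $c$ variables [20]. Part 2) also shows that Theorem 4 needs ordinary inequality constraints when $c$ is large, since without them $s\le2c$.

## 3 A normal form for the local optimal value function

We now leave $c$ free and describe $\mathbb W$ without reference to NLP value functions. For a symmetric positive definite matrix $Q$ and a closed cone $K$, let

$$D_{Q,K}(a)=\min_{z\in K}\,(z-a)^TQ(z-a).$$

**Theorem 8** *Let $0<\varepsilon<1$. For a function $W$ defined near $0\in\mathbb R^n$, the following are equivalent:*

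1) *$W$ is the local optimal value function of a regular MPCC;*

2) *there are smooth functions $\varphi_1,\dots,\varphi_N$ with the same value and gradient at $0$, and smooth vector functions $\theta_1,\dots,\theta_N$ vanishing at $0$, such that*

$$W(p)=\min_{j}\big\{\varphi_j(p)+|\theta_j(p)_+|^2\big\}; \tag{6}$$

3) *$W(p)=\psi(p)+D_{Q,\mathcal C_m}(a(p))$ for some $m$, some smooth $\psi$ and $a$ with $a(0)=0$, and some constant symmetric matrix $Q$ with $\|Q-I\|<\varepsilon$.*

**Proof** First assume 1), and take $F$ from Proposition 2. For each set $S$ contained in some $S_J$, let $u^S(p)$ be the unique stationary point of $F(\cdot,p)$ on $\mathbb R^S$ near $0$. It is smooth and vanishes at $p=0$. The function $\varphi_S(p)=F(u^S(p),p)$ has value $F(0,0)$ and gradient $\nabla_pF(0,0)$ at $0$.

The point $u^S(p)_+$ lies in $\mathbb R^S$ and is feasible for a branch. By stationarity and Taylor's formula, there is a constant $\lambda>0$ with

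$$W(p)\le F(u^S(p)_+,p)\le\varphi_S(p)+\lambda\,|(-u^S(p))_+|^2.$$

If $S$ is the support of an optimal solution at $p$, then that solution is $u^S(p)$ and equality holds throughout. This gives (6) with $\theta_S=-\sqrt\lambda\,u^S$.

Second, assume 2). Write $\varphi_j=\psi_0+|b_j|^2$ by Lemma 3, and let $\chi_j=(\theta_j,b_j,-b_j)$. Then $W=\psi_0+\min_j|(\chi_j)_+|^2$. After repeating some terms, we may index them by the subsets $K$ of $\{1,\dots,c\}$ for some $c\ge1$. The functions

$$F_K(u,p)=|u+\chi_K(p)|^2$$

satisfy (4) with $\psi=\psi_0$, $\zeta_K=-\chi_K$ and $w_K=\psi_0+|(\chi_K)_+|^2$, and they do so without any restriction on the size of $u$. The proof of Theorem 4 therefore shows that $W(p)$ is the global optimal value of (5). The Hessian of (5) is now constant, and tends to $2I$ as $\delta\to0$.

Pair each component of $\alpha$, $\beta$ and the $u_K$ with a new complementary variable, and add the squares of the new variables to the objective. The optimal value is unchanged, because it is always feasible and best to set the new variables to zero. The feasible set is now a cone $\mathcal C_m$. The objective is $z^TQz-2b(p)^Tz$ plus a smooth function of $p$, where $b$ is smooth, $b(0)=0$, and $\|Q-I\|<\varepsilon$ for small $\delta$. Completing the square gives 3).

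Finally, the program in 3) is simple and its global solutions tend to $0$ with $p$. So 3) implies 1). ■

In particular, the piecewise second order condition of [10] admits no more value functions than strong convexity does. Ordinary constraints also add nothing once $c$ is unrestricted.

**Remark 9** One cannot in general take $Q=I$. The function $W(p)=\min\{p_1^2,p_2^2,p_3^2\}$ has the form (6). Suppose it had the form 3) with $Q=I$. Comparing second order terms gives $W(d)=q(d)+D_{I,\mathcal C_m}(Ad)$ for a quadratic form $q$ and a matrix $A$.

Now $D_{I,\mathcal C_m}$ is a sum of $m$ terms, each the minimum of two $C^1$ functions. So the directional derivative of $W$ at any point would be the sum of a linear function and an even function of the direction. At $(1,1,1)$ this derivative is $e\mapsto2\min_ie_i$. Its odd part $\min_ie_i+\max_ie_i$ is not linear.

Theorem 8 applies to regular NLPs as a special case. For them one might expect that $\mathcal C_m$ could be replaced by an orthant, or at least by a convex polyhedral cone. This is not so.

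**Example 10** For $p=(x,t)\in\mathbb R^2\times\mathbb R$, consider the regular NLP with value function

$$W(x,t)=\min_{u\in\mathbb R^2_+}\ \tfrac12|u|^2+t\,u_1u_2-x^Tu.$$

Suppose that $W=\psi+D\circ a$ near $0$, where $\psi$ and $a$ are smooth and $D=D_{Q,K}$ for a convex polyhedral cone $K$. Projection onto $K$ is piecewise linear [18]. Hence $D$ is $C^1$, and $\nabla D$ is linear on each cone of a finite polyhedral fan that covers the space.

In a small open interval around $0$, choose $t_0$ so that the cone $\sigma$ containing $a(0,t_0)$ in its relative interior has the largest possible dimension. Then $a(0,t)\in\sigma$ for $t$ near $t_0$, so $e=\partial_ta(0,t_0)$ lies in the span of $\sigma$. Near $a(0,t_0)$ we have $\nabla D(\xi)=A\xi$, where $A$ ranges over finitely many symmetric matrices that agree on this span. It follows that $e^T\nabla D(\xi)$ is linear in $\xi$ near $a(0,t_0)$.

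Let $u(x)$ be the solution of the NLP at $(x,t_0)$. Differentiating $W$ in $t$ at $t_0$ gives

$$u_1(x)u_2(x)=(\text{a smooth function of }x)+\big(\nabla D(a(x,t_0))-\nabla D(a(0,t_0))\big)^T\big(\partial_ta(x,t_0)-e\big).$$

The left side is positively homogeneous of degree two. Up to $o(|x|)$, the first factor of the last product is a continuous piecewise linear function of $x$, and the second factor is linear. Comparing terms of order two, we obtain

$$u_1(x)u_2(x)=x^TY(x) \tag{7}$$

for a continuous, positively homogeneous, piecewise linear map $Y:\mathbb R^2\to\mathbb R^2$.

Put $x(\vartheta)=(\cos\vartheta,\sin\vartheta)$, $y(\vartheta)=Y(x(\vartheta))$ and $\phi=x^Ty$. Between breakpoints we have $x''=-x$ and $y''=-y$, so

$$\phi'-2x'^Ty=x^Ty'-x'^Ty$$

is constant there. Since $x'^Ty$ is continuous, the jumps of $\phi'$ over one period add up to zero.

By (7), however, $\phi$ vanishes outside the sector where $u(x)>0$. Inside the sector it is a positive product of two linear forms, one vanishing on each edge. So $\phi'$ has exactly two jumps and both are positive, which is a contradiction. The sum of jumps used here is the planar case of a functional on piecewise polynomials known from toric geometry; see [4].

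## 4 Second order directional derivatives

Following [10], let $\mathbb W''(0;d,w)$ denote the limit of

$$t^{-2}\big(\mathbb W(p(t))-\mathbb W(0)-t\,\mathbb W'(0;d)\big)$$

as $t\to0^+$ along $p(t)=td+t^2w+o(t^2)$. For a regular MPCC, Proposition 2 gives

$$\mathbb W''(0;d,w)=\nabla\mathbb W(0)^Tw+\omega(d),\qquad \omega=\min_J\omega_J,$$

which is the local form of [10, Theorem 15]. We determine the functions $\omega$ that occur.

A *piecewise quadratic form* is a continuous function on $\mathbb R^n$ that agrees at each point with one of finitely many quadratic forms. It is positively homogeneous of degree two, and its pieces need not be polyhedral. A function $\omega$ is *semiconcave* if $\omega-\lambda|\cdot|^2$ is concave for some $\lambda>0$.

We use Hoffman's bound [9]: the distance from $d$ to a cone $\{d':Ad'\le0\}$ is at most a constant times $|(Ad)_+|$. Writing a piecewise function as a minimum of penalized pieces, as we do below, is a known device; see [5].

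**Theorem 11** *For $\omega:\mathbb R^n\to\mathbb R$ the following are equivalent:*

1) *$\omega=\mathbb W''(0;\cdot,0)$ for some regular MPCC;*

2) *there are finitely many quadratic forms $q_j$ and matrices $A_j$ such that*

$$\omega(d)=\min_j\big\{q_j(d)+|(A_jd)_+|^2\big\}; \tag{8}$$

3) *$\omega$ is the minimum of finitely many $C^1$ piecewise quadratic forms.*

**Proof** Taking second order terms in (6) shows that 1) implies 2). Conversely (8) is a case of (6), so by Theorem 8 the function $\omega$ is itself a value function, and homogeneity gives 1). Clearly 2) implies 3).

It remains to put a $C^1$ piecewise quadratic form $\varphi$ into the form (8). Let $q_1,\dots,q_N$ be its distinct pieces. Off the nowhere dense set where two of them agree, $\varphi$ coincides locally with one piece. By continuity, $\nabla\varphi(d)\in\{\nabla q_1(d),\dots,\nabla q_N(d)\}$ for every $d$.

For each pair of pieces, choose a hyperplane containing the subspace on which their gradients agree. These hyperplanes cut $\mathbb R^n$ into polyhedral cones. On each such cone $P=\{d:Ad\le0\}$, connectedness of the interior gives $\nabla\varphi=\nabla q_k$ for a single $k$, and then $\varphi=q_k$ by Euler's identity. Thus $\nabla\varphi$ is Lipschitz, and $\varphi-q_k$ vanishes on $P$ together with its gradient. For suitable constants,

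$$\varphi(d)\le q_k(d)+\lambda\operatorname{dist}(d,P)^2\le q_k(d)+\lambda'|(Ad)_+|^2$$

for all $d$, with equality on $P$. Rescaling $A$ and minimizing over the cones gives (8). ■

Every function (8) is a semiconcave piecewise quadratic form. The next example shows that these two properties are not sufficient.

**Example 12** For $d=(w,x,y,z)\in\mathbb R^4$ let

$$q=y^2-xz,\qquad e=wz-xy,\qquad \mu=\min\{q+e,\ q-e,\ w^2-x^2-y^2-z^2\},$$

and define

$$\omega(d)=\begin{cases}\mu, & \text{if } wy\le x^2;\\ \min\{\mu,0\}, & \text{if } wy>x^2.\end{cases}$$

We first show that $\omega$ is a semiconcave piecewise quadratic form. If $\mu>0$ then $|x|<|w|$, and so

$$0<\mu\le q+\frac xw\,e=\frac{wy\,(wy-x^2)}{w^2}.$$

If in addition $wy\le x^2$, this forces $wy<0$, and hence $\mu\le(x^2-wy)^2/w^2$. Consequently

$$\omega=\min\big\{\mu,\ ((x^2-wy)_+)^2/w^2\big\}\qquad\text{wherever } w\ne0.$$

Near a nonzero point with $w=0$ we have $\mu<0$, so $\omega=\mu$. Thus, away from the origin, $\omega$ is locally a finite minimum of functions with Lipschitz gradients. It is also positively homogeneous of degree two, and therefore continuous on $\mathbb R^4$. By homogeneity and compactness of the unit sphere, one constant $\lambda$ makes $\omega-\lambda|\cdot|^2$ concave near every nonzero point. This function is then concave on each line that misses the origin, and by continuity on all lines.

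Now suppose that $\omega=\min_j\varphi_j$, where the $\varphi_j$ are the terms in (8). The rows of the $A_j$ cut $\mathbb R^4$ into finitely many closed polyhedral cones with nonempty interior, on each of which every $\varphi_j$ is a quadratic form. Consider the curve

$$d(t)=(1,\,t,\,2t^2,\,2t^3).$$

For small $t>0$ we have $\mu=2t^4>0$ and $wy>x^2$ at $d(t)$, so $\omega$ vanishes near $d(t)$. One of the cones, say $P$, contains $d(t)$ for a sequence $t\to0^+$. Since $\omega$ vanishes on a nonempty open subset of $P$, some $\varphi_j$ vanishes on all of $P$, together with its gradient.

A linear form that is nonnegative on $P$ has value $l_0+l_1t+O(t^2)$ at $d(t)$. So either $l_0>0$, or $l_0=0$ and $l_1\ge0$. Applying this to the finitely many forms that define $P$ shows that $(1,t,0,0)\in P$ for all small $t>0$. Fix such a $t$. Then

$$\varphi_j(1,t,-\rho,-t\rho)=o(\rho),\qquad\text{whereas}\qquad\omega(1,t,-\rho,-t\rho)=t^2\rho+\rho^2$$

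for small $\rho>0$. This contradicts $\omega\le\varphi_j$.

So $\omega$ is piecewise smooth, semiconcave, strictly differentiable at $0$ and twice directionally differentiable there. It is nevertheless neither the local value function of a regular MPCC nor the second order directional derivative of one.

There is no such example in fewer variables. The proof is given in the Appendix.

**Proposition 13** *Every semiconcave piecewise quadratic form on $\mathbb R^3$ has the form (8).*

**Theorem 14** *The functions $\mathbb W''(0;\cdot,0)$ of regular MPCCs with $n$ parameters exhaust the semiconcave piecewise quadratic forms on $\mathbb R^n$ if and only if $n\le3$.*

**Proof** Adding variables on which a function does not depend preserves the class of semiconcave piecewise quadratic forms. Restriction to a subspace preserves the form (8). Hence Proposition 13 covers all $n\le3$, and Example 12 covers all $n\ge4$. Theorem 11 completes the proof. ■

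## Appendix

**Proof of Proposition 2**

Consider a constraint that is active but not weakly active. In each branch it is either an equation or an inequality with a positive multiplier. By continuity of the multipliers, it holds with equality at every branch solution for $p$ near $0$. So no $W_J$ changes if we impose all these constraints as equations and drop the inactive ones.

By linear independence and the implicit function theorem, the solution set of these equations has local coordinates $(u,v)$ that depend smoothly on $p$ and vanish at $(\bar z,0)$. We can take $u\in\mathbb R^s$ to be the values of the weakly active constraints, signed so that feasibility requires $u\ge0$. Branch $J$ then reads $u\in\mathbb R_+^{S_J}$ with $v$ free, where $S_J$ indexes the weakly active constraints that are inequalities in that branch.

In these coordinates the objective $\tilde F(u,v,p)$ coincides with the Lagrangian evaluated at the multipliers for $p=0$. Hence its gradient in $(u,v)$ vanishes at the origin. Its Hessian in $(u,v)$ at the origin is the restriction of the Hessian of the Lagrangian, and by regularity it is positive definite on each subspace $\{(u,v):u\in\mathbb R^{S_J}\}$.

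In particular $\nabla^2_{vv}\tilde F$ is positive definite, so the local minimum $F(u,p)=\min_v\tilde F(u,v,p)$ is smooth. Its Hessian in $u$ at the origin is a Schur complement, and is therefore positive definite on each $\mathbb R^{S_J}$.

Finally, $F$ differs from its second order Taylor polynomial by $O(|(u,p)|^3)$. The minimizers of both functions over $\mathbb R^{S_J}_+$ near $0$ are $O(|p|)$, and the expansion of $W_J$ follows. ■

**Proof of Proposition 13**

Let $q_1,\dots,q_N$ be the distinct pieces of $\omega$, and let $U_k$ be the interior of $\{\omega=q_k\}$. The $U_k$ are open cones whose closures cover $\mathbb R^3$. Call a convex polyhedral cone $P$ *admissible* for $q_k$ if

$$\omega\le q_k+\lambda_P\operatorname{dist}(\cdot,P)^2\quad\text{on }\mathbb R^3$$

for some constant $\lambda_P$. By Hoffman's bound, (8) follows once each $\bar U_k$ is covered by finitely many cones admissible for $q_k$.

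Fix $k$ and write $U=U_k$. Subtracting $q_k$, we may assume that $q_k=0$. Let $\omega-\lambda|\cdot|^2$ be concave. Since $\omega$ and its gradient vanish on $U$,

$$\omega(d)\le\lambda|d-d'|^2\qquad\text{for all } d\in\mathbb R^3,\ d'\in\bar U. \tag{9}$$

By compactness it suffices to cover $\bar U$ near a given unit vector $d_0\in\bar U$. We work in the plane $\Pi=d_0+d_0^\perp$, with origin $d_0$. On $\Pi$ the $q_j$ are distinct polynomials of degree at most two.

First, fix a ray from the origin of $\Pi$, and choose orthonormal coordinates $(x,y)$ in which it is the positive $x$-axis. Let

$$\Sigma=\{(x,y):0<x\le\varepsilon,\ |y|\le\eta x\},$$

where first $\eta\in(0,1)$ and then $\varepsilon>0$ are chosen small. The zero sets of the differences $q_i-q_j$, $i\neq j$, are made up of points, lines and nonsingular conics. So they meet $\Sigma$ at most in the segment $y=0$ and in finitely many arcs of nonsingular conics tangent to the $x$-axis at the origin. These arcs are graphs over $(0,\varepsilon]$, and they are disjoint from each other and from the segment.

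A difference $q_i-q_j$, $i\ne j$, that vanishes on an arc is a nonzero multiple of the equation of that conic. Its $y$-derivative at the origin is therefore nonzero. After shrinking $\varepsilon$, all these $y$-derivatives have absolute value at least some $\kappa>0$ on $\Sigma$, and $2\lambda\varepsilon\le\kappa$. The arcs and the segment cut $\Sigma$ into strips, on each of which $\omega$ is a single polynomial.

Second, suppose that $\omega$ vanishes on a strip in the upper half of $\Sigma$. We claim that

$$\omega(x,y)\le\lambda\big((-y)_+\big)^2\qquad\text{on }\Sigma. \tag{10}$$

Let $Z$ be a maximal union of consecutive strips in the upper half on which $\omega$ vanishes. Move vertically out of $Z$ across an arc. The one-sided derivative of $\omega$ in the direction of motion is nonpositive by semiconcavity, and its absolute value is at least $\kappa$. At distance $\rho\le2\varepsilon$ beyond the arc we thus have

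$$\omega\le-\kappa\rho+\lambda\rho^2\le0.$$

So $\omega\le0$ from that arc to the boundary of $\Sigma$. If $Z$ is bounded below by an arc, it follows that $\omega\le0$ on all of $\Sigma$. Otherwise $\omega\le0$ on the upper half and the segment $y=0$ lies in $\bar U$, so (9) gives (10) on the lower half. This proves the claim.

Now consider the triangle

$$T=\{(x,y):0\le x\le\varepsilon/2,\ 0\le y\le\eta x/2\}.$$

On $\Sigma$, inequality (10) gives $\omega\le\lambda\operatorname{dist}(\cdot,T)^2$. At points outside $\Sigma$ with $x<\varepsilon$, the distance to $T$ is at least a fixed positive multiple of $|(x,y)|$, and we can use (9) with $d'=d_0$. Hence $\omega\le\lambda'\operatorname{dist}(\cdot,T)^2$ on a neighborhood of $T$ in $\Pi$.

Let $P$ be the cone in $\mathbb R^3$ generated by $T$. Central projection onto $\Pi$ is Lipschitz near $T$, so the same bound holds with $P$ in place of $T$ and a larger constant. By homogeneity it holds on a conic neighborhood of $P\setminus\{0\}$. On the rest of the unit sphere the distance to $P$ is bounded away from zero. So $P$ is admissible. The same argument applies to the mirror image of $T$ if $\omega$ vanishes on a strip in the lower half of $\Sigma$.

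Finally, the circle of directions is compact, so finitely many triangles $T$ and their mirror images cover a neighborhood of $d_0$ in $\Pi$. Keep those whose interior meets $U$. They still cover $\bar U\cap\Pi$ near $d_0$. Each of them meets, in its interior, a strip on which $\omega$ vanishes, and so generates an admissible cone. ■
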